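\documentclass{amsart}
\usepackage{amsthm,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[left=2.4cm,right=2.4cm,top=2.5cm,bottom=3.2cm,a4paper]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Fix}{\mathrm{Fix}}

\begin{document}

\title[Optimal nesting of the error rate]{Optimal nesting of the error rate in rates of metastability for a subgradient-type method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The subgradient-type method of Iiduka and Yamada for equilibrium problems in $\RR^N$ solves a maximization problem up to an error $\varepsilon_n$ in its $n$-th step. In the rate of metastability found by Pischke and Kohlenbach, a rate of convergence $\tau$ for these errors is nested a number of times which is at least exponential in $N$ and grows with the accuracy. Under the same hypotheses, we show that $\lfloor N/2\rfloor$ nested evaluations of $\tau$ suffice at every accuracy. For nondecreasing counterfunctions $g\geq1$ with $\sum g(n)^{-2}<\infty$ and sufficiently high accuracy, no smaller number suffices, even for unconstrained bilinear problems. If the series diverges, $\tau$ is not needed. As an application, take normalized parameters, constraints given by a metric projection, $g(n)=n+1$, errors $(n+1)^{-s}$ and a sufficiently high fixed accuracy. Then the optimal rate is at most exponential in a polynomial of $N$ for $s\geq1/2$, and doubly exponential in $N$ for $0<s<1/2$.
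\end{abstract}

\maketitle

\section{Introduction}

In \cite{PK}, Pischke and Kohlenbach apply methods of proof mining (see \cite{Koh}) to an algorithm of Iiduka and Yamada \cite{IY} for equilibrium problems over fixed point sets in $\RR^N$. The iterates $(x_n)_{n\in\NN}$ converge, but in general without a computable rate (see \cite{PK}, building on \cite{Neu}). What is obtained instead is a \emph{rate of metastability}, that is, a bound on $n$ in
\[
\forall k\in\NN\,\forall g\in\NN^\NN\,\exists n\in\NN\,\forall i,j\in[n;n+g(n)]\left(\norm{x_i-x_j}\leq\frac1{k+1}\right),
\]
where $[n;m]:=\{n,n+1,\dots,m\}$.

Each step of the algorithm involves a maximization, carried out up to an error $\varepsilon_n$. Positive errors are what makes this step effective, and the convergence theorem asks only for $\varepsilon_n\to0$. The bound of \cite{PK} accordingly depends on a rate of convergence $\tau$ for the errors. It comes from the general theorem of Kohlenbach, Leu\c{s}tean and Nicolae \cite{KLN} on Fej\'er monotone sequences, and it iterates a function involving both $g$ and $\tau$
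\[
P(k)=\left\lceil 8(k+1)\sqrt N L\right\rceil^N
\]
times, where $L$ bounds the diameter of the sequence. If the errors decay like $1/\log n$, the result is a tower of exponentials of height at least $P(k)$, already for $g(n)=n+1$.

It is observed in \cite{PK} that some iteration of the counterfunction $g$ cannot be avoided. The example behind this observation has equilibrium function $0$, so it says nothing about $\tau$. One might hope that a single evaluation of $\tau$ is enough: wait until the errors are small compared with $1/(k+1)$, and then argue as if there were none.

\begin{problem}\label{prob}
How many nested evaluations of $\tau$ does a rate of metastability for the method of Iiduka and Yamada require?
\end{problem}

We show that the answer is $\lfloor N/2\rfloor$. In Section \ref{sec:upper} we construct, under the hypotheses of \cite{PK}, an explicit rate which evaluates $\tau$ only $\lfloor N/2\rfloor$ times, for all $k$ and $g$ (Theorem \ref{thm:upper}). In Section \ref{sec:lower} we prove that no rate, computable or not, can do with fewer nested evaluations if $g\geq1$ is nondecreasing, $\sum g(n)^{-2}<\infty$ and $k$ exceeds a threshold independent of $N$ (Theorem \ref{thm:depth}). The examples are unconstrained bilinear zero-sum games. The condition on the series is necessary, as otherwise there is a rate which does not involve $\tau$ (Proposition \ref{prop:slow}).

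In Section \ref{sec:errors} we turn to concrete errors, for $g(n)=n+1$, normalized parameters and large fixed $k$. For constraints given by a metric projection, errors of order $n^{-1/2}$ mark a threshold: every smaller exponent makes the optimal rate doubly exponential in $N$ (Theorem \ref{thm:poly}). For errors $1/\log_2 n$, the optimal rate is a tower whose height is asymptotic to $N/2$ (Theorem \ref{thm:log}).

\subsection{Analytical preliminaries}
We work in Euclidean space $\RR^N$, $N\geq1$, and put
\[
r:=\lfloor N/2\rfloor
\]
throughout. Closed balls are denoted by $\overline{B_\rho(x)}$, the $l$-th iterate of a function $h$ by $h^{(l)}$, and $0\in\NN$. The mapping $T:\RR^N\to\RR^N$ is always \emph{firmly nonexpansive}, which we use in the form
\[
\langle (x-Tx)-(y-Ty),\,Tx-Ty\rangle\geq0\qquad(x,y\in\RR^N).
\]
Both $T$ and $2T-\mathrm{Id}$ are then nonexpansive. Metric projections onto nonempty closed convex sets, including the identity, are examples. An \emph{equilibrium function} is a function $f:\RR^N\times\RR^N\to\RR$ which vanishes on the diagonal, is continuous in its first argument and is convex in its second.

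A \emph{counterfunction} will be a nondecreasing function $g:\NN\to\NN\setminus\{0\}$, and $\tilde g(n):=n+g(n)$. For upper bounds this is no restriction, since an arbitrary $g$ may be replaced by $n\mapsto1+\max_{i\leq n}g(i)$. Given $k$ and $g$, we call an index $n$ \emph{stable} if $\norm{x_i-x_j}\leq1/(k+1)$ for all $i,j\in[n;n+g(n)]$.

\subsection{The method and its runs}
The method looks for a point $x\in\Fix(T)$ with $f(x,y)\geq0$ for all $y\in\Fix(T)$.

\begin{algorithm}[Iiduka and Yamada, \cite{IY}]\label{alg}
Let $x_0\in\RR^N$, step sizes $\lambda_n>0$ and errors $\varepsilon_n\geq0$ be given. For $n=0,1,\dots$, put $\rho_n:=\max_{i\leq n}\norm{x_i}$ and $K_n:=\overline{B_{\rho_n+1}(0)}$. Select $y_n\in K_n$ with
\[
f(y_n,x_n)\geq0\quad\text{and}\quad\max_{y\in K_n}f(y,x_n)\leq f(y_n,x_n)+\varepsilon_n,
\]
select a subgradient $\xi_n$ of $f(y_n,\cdot)$ at $x_n$, and put $x_{n+1}:=T(x_n-\lambda_nf(y_n,x_n)\xi_n)$.
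\end{algorithm}

The next definition collects the hypotheses of \cite{PK}. Our $R^2$ is the constant $c_u$ used there, and one can take $L=2R$.

\begin{definition}
Fix $M>0$, $0<a\leq b<2/M^2$ and an integer $R\geq1$. A \emph{run} is an execution of Algorithm \ref{alg}, for some $f$ and $T$, such that $\lambda_n\in[a,b]$ and $\norm{\xi_n}\leq M$ for all $n$, $\varepsilon_n\to0$, and $\norm{x_0-u}\leq R$ for some
\[
u\in\Omega:=\{z\in\Fix(T)\mid f(y_n,z)\leq0\text{ for all }n\in\NN\}.
\]
For nondecreasing $\tau:\NN\to\NN$, it is a \emph{$\tau$-run} if $\varepsilon_n\leq1/(i+1)$ whenever $n\geq\tau(i)$. A run is \emph{bilinear} if $T=\mathrm{Id}$ and $f(x,y)=\langle Ax,y\rangle$ for a skew-symmetric matrix $A$. We speak of \emph{normalized} runs if $a=b=M=R=1$.
\end{definition}

To make Problem \ref{prob} precise, we count rounds of access to $\tau$.

\begin{definition}\label{def:depth}
Fix $N,a,b,M,R,k,g$. A \emph{rate} is a map $\Sigma$ which assigns a natural number to each nondecreasing $\tau$, such that every $\tau$-run has a stable index $n\leq\Sigma(\tau)$. It has \emph{depth at most $d$} if there are $q_1\in\NN$ and arbitrary maps $H_1,\dots,H_d$ from finite sequences of natural numbers to $\NN$ such that, for every $\tau$, the recursion
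\[
q_{j+1}:=H_j\bigl(\tau(0),\tau(1),\dots,\tau(\max\{q_1,\dots,q_j\})\bigr)\qquad(1\leq j\leq d)
\]
yields $\Sigma(\tau)=q_{d+1}$.
\end{definition}

The number $q_1$ and the maps $H_j$ may depend on all the fixed data. Depth at most $d$ implies depth at most $d+1$, since an additional round can recompute the previous value. The rate of \cite{PK} has depth at most $P(k)$.

\subsection{The scope of the results}
The theorem of \cite{KLN}, like its extensions in \cite{KP,FP}, rests on a modulus of total boundedness, and this is where $P(k)$ comes from. The lower bounds we know of in this setting concern computability and the iteration of $g$ (see \cite{KLN,Neu,PK}). We are not aware of earlier lower bounds on the nesting of an error rate.

From \cite{KLN,PK} we keep the device of comparing early iterates with a late iterate that has small residuals. A similar comparison appears in Jones' convergence proof for greedy approximation \cite{Jon}. In place of total boundedness we count dimensions. The qualitative model for this is due to Bauschke, Dao and Moursi \cite[Lemma 2.2 and Theorem 2.8]{BDM}. Differences of cluster points of a Fej\'er monotone sequence are orthogonal to differences of points of the target set, a fact they attribute to Bauschke's thesis. If the steps tend to $0$, the cluster points also form a connected subset of a sphere, so the sequence converges if the target set has codimension one. We use finitary versions of these facts on $r+1$ successive time scales.

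Our examples start from the slowly rotating sequence of \cite[Example 2.10]{BDM} and pass the rotation from one plane to the next. Blocks of decreasing scale which take over from each other are also used in \cite{OMW}, to bound best-iterate rates of a different algorithm for zero-sum games from below.

Two limitations should be noted. Our lower bounds are worst-case statements over all choices of $y_n$ that the algorithm permits, as are the upper bounds of \cite{PK}. Also, our rate evaluates $g$ a total of $O(N^3(k+1)^4)$ times for fixed $a,b,M,R$, and we do not claim that this number is optimal.

\section{A refined quantitative analysis}\label{sec:upper}

Fix a run and a point $u\in\Omega$ with $\norm{x_0-u}\leq R$. We use the constants
\[
\alpha:=a(2-M^2b),\qquad B:=1+\frac{2bM}{\sqrt\alpha},\qquad C:=\frac{2b^2}{\alpha}\left(1+\frac1{\sqrt\alpha}\right)^2+4RB,
\]
and we abbreviate $f_n:=f(y_n,x_n)\geq0$, $v_n:=x_n-\lambda_nf_n\xi_n$ and
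\[
e_n:=\alpha f_n^2+\norm{v_n-x_{n+1}}^2,\qquad D_n:=\frac{2b^2}{\alpha}(f_n+\varepsilon_n)^2+4R\norm{x_n-Tx_n}.
\]
The first two parts of the next lemma are variants of estimates from \cite{IY}. The third measures how far the sequence is from being Fej\'er monotone with respect to one of its own later terms. It will be important that it retains the term $-e_j/2$.

\begin{lemma}\label{lem:basic}
\leavevmode
\begin{enumerate}[(i)]
\item $\norm{x_{n+1}-u}^2\leq\norm{x_n-u}^2-e_n$ for all $n$. Hence all $x_n$ lie in $\overline{B_R(u)}$, and $\sum_n e_n\leq R^2$.
\item $\norm{x_{n+1}-x_n}\leq B\sqrt{e_n}$ and $\norm{x_n-Tx_n}\leq B\sqrt{e_n}$ for all $n$.
\item For all $j\leq m$,
\[
\norm{x_{j+1}-x_m}^2\leq\norm{x_j-x_m}^2-\tfrac12e_j+D_m.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z\in\RR^N$. The subgradient inequality gives $\langle\xi_j,x_j-z\rangle\geq f_j-f(y_j,z)$. Since $\lambda_j(2-M^2\lambda_j)\geq\alpha$, expanding the square yields
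\begin{equation}\label{eq:sub}
\norm{v_j-z}^2\leq\norm{x_j-z}^2-\alpha f_j^2+2\lambda_jf_jf(y_j,z).
\end{equation}
By firm nonexpansiveness,
\[
\langle v_j-Tv_j,Tv_j-z\rangle\geq\langle z-Tz,Tv_j-Tz\rangle-\langle v_j-Tv_j,z-Tz\rangle=\langle z-Tz,2Tv_j-v_j-Tz\rangle.
\]
Writing $v_j-z=(v_j-Tv_j)+(Tv_j-z)$ and using $Tv_j=x_{j+1}$, we obtain
\begin{equation}\label{eq:firm}
\norm{x_{j+1}-z}^2\leq\norm{v_j-z}^2-\norm{v_j-x_{j+1}}^2+2\norm{z-Tz}\norm{2Tv_j-v_j-Tz}.
\end{equation}
For $z=u$, these inequalities give (i) and also $\norm{v_j-u}\leq R$.

For (ii), note that $\norm{x_n-v_n}\leq bM\sqrt{e_n/\alpha}$, that $\norm{v_n-x_{n+1}}\leq\sqrt{e_n}$, and that $\norm{x_{n+1}-Tx_n}\leq\norm{v_n-x_n}$.

For (iii), take $z=x_m$. As $y_j\in K_j\subseteq K_m$, we have $f(y_j,x_m)\leq f_m+\varepsilon_m$. So the last term of \eqref{eq:sub} is at most
\[
2bf_j(f_m+\varepsilon_m)\leq\frac\alpha2f_j^2+\frac{2b^2}{\alpha}(f_m+\varepsilon_m)^2.
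\]
Since $2T-\mathrm{Id}$ and $T$ are nonexpansive and fix $u$, both $2Tv_j-v_j$ and $Tx_m$ lie in $\overline{B_R(u)}$. So the last term of \eqref{eq:firm} is at most $4R\norm{x_m-Tx_m}$. Combining the two inequalities gives (iii).
\end{proof}

This already settles the case of slowly growing counterfunctions.

\begin{proposition}[Rates of depth $0$]\label{prop:slow}
Let $g$ be a counterfunction and let $k,S\in\NN$ satisfy
\[
\sum_{n=0}^Sg(n)^{-2}\geq B^2R^2(k+1)^2.
\]
Then every run has a stable index $n\leq S$. In particular, if $\sum_ng(n)^{-2}=\infty$, there is a rate of depth $0$ for all $N$ and $k$.
\end{proposition}

\begin{proof}
Let $t_l:=\tilde g^{(l)}(0)$. If $t_l$ is not stable, Lemma \ref{lem:basic}(ii) and the Cauchy--Schwarz inequality give $(k+1)^{-2}<g(t_l)B^2\sum_{t_l\leq n<t_{l+1}}e_n$. As $g$ is nondecreasing, it follows that
\[
\sum_{t_l\leq n<t_{l+1}}g(n)^{-2}\leq\frac1{g(t_l)}<B^2(k+1)^2\sum_{t_l\leq n<t_{l+1}}e_n.
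\]
If this held for all $l$ with $t_l\leq S$, summing and using $\sum_ne_n\leq R^2$ would contradict the choice of $S$.
\end{proof}

For general $g$, we need iterates for which $D_m$ is small. Put $\theta:=2$. If $T$ is a metric projection, everything below also holds with $\theta:=1$. For $0<\gamma\leq1$, call an index $m$ \emph{$\gamma$-good} if $m\geq1$, $e_m\leq\gamma$ and $\varepsilon_m^2\leq\gamma$. Then
\begin{equation}\label{eq:good}
m\text{ is $\gamma$-good}\quad\Longrightarrow\quad D_m\leq C\gamma^{1/\theta}.
\end{equation}
Indeed, $f_m+\varepsilon_m\leq(1+1/\sqrt\alpha)\sqrt\gamma$ and $\norm{x_m-Tx_m}\leq B\sqrt\gamma$. If $T$ is a projection, then $x_m=Tv_{m-1}$ is a fixed point of $T$, so the second summand of $D_m$ vanishes.

The geometric ingredient is that three well separated points which almost lie on a sphere of bounded radius cannot be almost collinear.

\begin{lemma}\label{lem:triangle}
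Let $0<\eta\leq R$ and $\mu:=\eta^2/(16R)$. Suppose that $p_1,p_2,p_3\in\overline{B_R(u)}$ satisfy
\[
\norm{p_i-p_j}\geq\eta\quad\text{and}\quad\left|\norm{p_i-u}^2-\norm{p_j-u}^2\right|\leq\frac{\eta^2}8\qquad(i\neq j).
\]
Then the span $V$ of the differences $p_i-p_j$ has dimension $2$. Every unit vector in $V$ has the form $tw$, where $|t|\leq1/\mu$ and $w$ is a convex combination of these differences.
\end{lemma}

\begin{proof}
Let $p=sp_1+(1-s)p_2$ with $s\in[0,1]$, and let $d:=\norm{p-p_3}$. We claim that $d\geq\mu$. This is clear if $d>\eta/2$. Otherwise $\norm{p-p_1}$ and $\norm{p-p_2}$ are at least $\eta/2$, and so
\begin{align*}
\frac{\eta^2}4\leq s(1-s)\norm{p_1-p_2}^2&=s\norm{p_1-u}^2+(1-s)\norm{p_2-u}^2-\norm{p-u}^2\\
&\leq\frac{\eta^2}8+\norm{p_3-u}^2-\norm{p-u}^2\leq\frac{\eta^2}8+2Rd.
\end{align*}
This proves the claim, which holds equally after permuting the three points.

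Up to a permutation, every nonzero $(c_1,c_2,c_3)$ with sum $0$ is a nonzero multiple of some $(s,1-s,-1)$ with $s\in[0,1]$. Thus $\sum c_ip_i$ is a nonzero multiple of a vector $w=s(p_1-p_3)+(1-s)(p_2-p_3)$ with $\norm w\geq\mu$. Both assertions follow.
\end{proof}

The idea is now as follows. If the sequence keeps fluctuating on some time scale, it produces a triangle as in Lemma \ref{lem:triangle}. After one evaluation of $\tau$, the errors are small enough for good iterates to serve as $x_m$ in Lemma \ref{lem:basic}(iii) throughout that time scale. This lets us choose triangles on successive time scales in almost orthogonal planes, and $\RR^N$ has room for only $r$ such planes.

\begin{theorem}[A rate of depth at most $\lfloor N/2\rfloor$]\label{thm:upper}
Let $k\in\NN$, let $g$ be a counterfunction and let $\tau$ be nondecreasing. Put
\[
\eta:=\frac1{8(k+1)},\quad\mu:=\frac{\eta^2}{16R},\quad\kappa:=\frac{\mu^2}{NB^2},\quad J:=\left\lceil\frac{10NR^2}{\kappa}\right\rceil,\quad E:=\left\lceil\frac{2C}{\kappa}\right\rceil,
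\]
as well as $q(n):=\bigl(E\,(En)^\theta\bigr)^\theta$ and $G_q(t):=t+g(t)+R^2q$. Define
\[
\begin{cases}
\Sigma_0:=\tilde g^{(J)}(0),\\
\Sigma_{l+1}:=G_q^{(2J+1)}\bigl(\max\{\Sigma_l,\tau(\lceil\sqrt q\,\rceil)\}\bigr)\quad\text{with }q=q(\Sigma_l).
\end{cases}
\]
With $\theta=2$, every $\tau$-run in $\RR^N$ has a stable index $n\leq\Sigma_r$. With $\theta=1$, the same holds for every $\tau$-run in which $T$ is a metric projection.
\end{theorem}

\begin{proof}
Note that $1\leq\Sigma_0\leq\Sigma_1\leq\cdots$, that $\kappa\leq\eta^2/8\leq1$ and that $E\geq2C\geq1$. Suppose that no $n\leq\Sigma_r$ is stable. For $l=r,r-1,\dots,0$, in this order, we construct a set $I_l$ of three indices with the following properties.
\begin{enumerate}[(a)]
\item The points $x_i$, $i\in I_l$, have pairwise distances at least $\eta$.
\item If $l\geq1$, then $i\geq\Sigma_{l-1}$ and $\Sigma_{l-1}D_i\leq\kappa$ for all $i\in I_l$.
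\item If $z=u$, or if $z=x_m$ with $m\in I_{l+1}\cup\dots\cup I_r$, then
\[
\left|\norm{x_i-z}^2-\norm{x_j-z}^2\right|\leq\kappa\qquad(i,j\in I_l).
\]
\end{enumerate}
Assume that $I_{l+1},\dots,I_r$ have been constructed.

\smallskip
\emph{Step 1: $J$ consecutive segments in $[0;\Sigma_l]$.} If $l=0$, the segments are $[\tilde g^{(i)}(0);\tilde g^{(i+1)}(0)]$ for $i<J$.

If $l\geq1$, put $n:=\Sigma_{l-1}$, $q:=q(n)$ and $s:=\max\{n,\tau(\lceil\sqrt q\,\rceil)\}$. Then $\varepsilon_j^2\leq1/q$ for all $j\geq s$. Since $\sum_je_j\leq R^2$, every interval $[t;t+R^2q]$ with $t\geq s$ contains a $(1/q)$-good index. We can therefore choose $(1/q)$-good indices
\[
t_0\in[s;s+R^2q],\qquad t_{i+1}\in[t_i+g(t_i);G_q(t_i)]\quad(i<2J).
\]
As $G_q$ is increasing, $t_{2J}\leq G_q^{(2J+1)}(s)=\Sigma_l$. The segments are $[t_{2i};t_{2i+2}]$ for $i<J$.

\smallskip
\emph{Step 2: choice of a segment.} Let $m\in I_{l+1}\cup\dots\cup I_r$. By (b), $m\geq\Sigma_l$ and $\Sigma_lD_m\leq\kappa$. By Lemma \ref{lem:basic}(iii), the function
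\[
\psi_m(j):=\norm{x_j-x_m}^2-jD_m
\]
is nonincreasing on $[0;\Sigma_l]$, and its values there lie in $[-\kappa,4R^2]$. The same is true of $j\mapsto\norm{x_j-u}^2$. These are at most $3r+1\leq2N$ functions, so their sum decreases by at most $10NR^2\leq J\kappa$ on $[0;\Sigma_l]$. Hence there is a segment $S$ on which each of them decreases by at most $\kappa$. For $i<j$ in $S$,
\[
\norm{x_i-x_m}^2-\norm{x_j-x_m}^2=\psi_m(i)-\psi_m(j)-(j-i)D_m\in[-\kappa,\kappa].
\]
So (c) holds for any choice of $I_l\subseteq S$. Moreover, by Lemma \ref{lem:basic}(i) and (ii),
\begin{equation}\label{eq:steps}
\norm{x_{j+1}-x_j}\leq B\sqrt\kappa\leq\eta\qquad\text{whenever }j,j+1\in S.
\end{equation}

\smallskip
\emph{Step 3: choice of $I_l$.} We start with an observation. Suppose that $[t;t+g(t)]\subseteq S$ and that $z$ is a point with $\norm{x_t-z}<\eta$. Since $t$ is not stable, two iterates with indices in $[t;t+g(t)]$ are more than $8\eta$ apart, and one of them is more than $4\eta$ away from $z$. For $\nu\in\{2,4\}$, let $j_\nu$ be the least $j\geq t$ with $\norm{x_{j+1}-z}>\nu\eta$. Then $j_\nu<t+g(t)$, and \eqref{eq:steps} gives
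\begin{equation}\label{eq:cross}
(\nu-1)\eta<\norm{x_{j_\nu}-z}\leq\nu\eta<\norm{x_{j_\nu+1}-z}.
\end{equation}
In particular, $z$, $x_{j_2}$ and $x_{j_4}$ have pairwise distances greater than $\eta$.

If $l=0$, apply this to the left endpoint $t$ of $S$ and $z=x_t$, and put $I_0:=\{t,j_2,j_4\}$.

Now let $l\geq1$ and $S=[t_{2i};t_{2i+2}]$. Put $\gamma:=(En)^{-\theta}$, so that $1/q=(\gamma/E)^\theta\leq\gamma$. By \eqref{eq:good}, every $\gamma$-good index $m$ satisfies $nD_m\leq C/E\leq\kappa$. So it suffices to find three $\gamma$-good indices in $S$ which satisfy (a). If $t_{2i},t_{2i+1},t_{2i+2}$ satisfy (a), we take these.

Otherwise two of them, say $t<t'$, have $\norm{x_t-x_{t'}}<\eta$. Since $t+g(t)\leq t'$, the observation applies with $z=x_{t'}$, and $j_2,j_4<t'$. By \eqref{eq:cross}, step $j_\nu$ increases the distance to $x_{t'}$. Lemma \ref{lem:basic}(iii) and \eqref{eq:good} therefore give
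\[
e_{j_\nu}<2D_{t'}\leq2C\gamma/E\leq\gamma.
\]
As $j_\nu\geq s$, we also have $j_\nu\geq1$ and $\varepsilon_{j_\nu}^2\leq\gamma$. Thus $j_2$ and $j_4$ are $\gamma$-good, and we put $I_l:=\{t',j_2,j_4\}$. This completes the construction.

\smallskip
\emph{Step 4: counting dimensions.} By (a) and by (c) for $z=u$, Lemma \ref{lem:triangle} applies to each triple $(x_i)_{i\in I_l}$. It yields two-dimensional subspaces $V_0,\dots,V_r$. Let $l<l'$, let $p,p'$ belong to the triple of $I_l$ and let $z,z'$ belong to that of $I_{l'}$. By (c),
\[
2\left|\langle p-p',z-z'\rangle\right|=\left|\bigl(\norm{p-z'}^2-\norm{p'-z'}^2\bigr)-\bigl(\norm{p-z}^2-\norm{p'-z}^2\bigr)\right|\leq2\kappa.
\]
By Lemma \ref{lem:triangle}, unit vectors $w\in V_l$ and $w'\in V_{l'}$ thus satisfy $|\langle w,w'\rangle|\leq\kappa/\mu^2\leq1/N$.

Suppose that $w_0+\dots+w_r=0$ with $w_l\in V_l$, and let $w_l$ be a summand of largest norm. Then
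\[
\norm{w_l}^2=-\sum_{l'\neq l}\langle w_l,w_{l'}\rangle\leq\frac rN\norm{w_l}^2,
\]
so all summands vanish. Hence $V_0+\dots+V_r$ is a direct sum, of dimension $2r+2>N$. This is a contradiction.
\end{proof}

\begin{remark}\label{rem:count}
Explicitly, $J=\lceil10\cdot2^{20}B^2R^4N^2(k+1)^4\rceil$. Further, $q(n)=E^6n^4$ for $\theta=2$ and $q(n)=E^2n$ for $\theta=1$. The computation of $\Sigma_r$ evaluates $\tau$ exactly $r$ times and $g$ exactly $J+r(2J+1)$ times. On the real line, the rate does not depend on $\tau$.
\end{remark}

\section{Lower bounds}\label{sec:lower}

In this section $N\geq2$. We exploit that Algorithm \ref{alg} accepts every $y_n\in K_n$ with $f(y_n,x_n)\geq0$ as long as $\max_{y\in K_n}f(y,x_n)\leq\varepsilon_n$.

To see how this leads to nesting, let $g(n)=n+1$ and consider a plane on which a skew-symmetric matrix has norm about $W$. In this plane the iterates can rotate fast enough to prevent stability from about time $W^{-2}$ onwards. They are allowed to do so until the errors fall below $W$, at about time $\tau(1/W)$. Shortly before that, we move them into a new plane, on which the matrix has norm about $\tau(1/W)^{-1/2}$. Each plane thus contributes one application of $n\mapsto\tau(\sqrt n)$, up to constant factors. The same map occurs in Theorem \ref{thm:upper} for $\theta=1$.

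\subsection{Rotating runs}
We first fix the speed of the rotation.

\begin{definition}
A \emph{pace} for $k$ and $g$ is a nonincreasing, square-summable sequence of positive reals $(\omega_n)_{n\in\NN}$ such that
\[
\sum_{i=n}^{n+g(n)-1}\omega_i\geq\frac4{k+1}\qquad\text{for all }n\in\NN.
\]
Its \emph{tail} is $\Lambda(s):=\omega_s+\sum_{n\geq s}\omega_n^2$, which tends to $0$ as $s\to\infty$.
\end{definition}

\begin{lemma}\label{lem:pace}
Let $g$ be a counterfunction with $\sum_ng(n)^{-2}<\infty$ and let $\delta>0$. For all sufficiently large $k$, there is a pace for $k$ and $g$ with $\Lambda(0)\leq\delta$.
\end{lemma}

\begin{proof}
Let $\nu(i):=\min\{n\mid n+g(n)>i\}$ and $w_i:=1/g(\nu(i))$. The sequence $(w_i)$ is nonincreasing. If $n\leq i<n+g(n)$, then $\nu(i)\leq n$ and so $w_i\geq1/g(n)$. Hence $\sum_{i=n}^{n+g(n)-1}w_i\geq1$.

With $g(-1):=0$, at most $1+g(n)-g(n-1)$ indices $i$ have $\nu(i)=n$. Therefore
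\[
\sum_iw_i^2\leq\sum_n\frac1{g(n)^2}+\sum_n\frac{g(n)-g(n-1)}{g(n)^2}\leq\sum_n\frac1{g(n)^2}+\sum_{l\geq1}\frac1{l^2}<\infty.
\]
So $\omega_i:=4w_i/(k+1)$ is a pace, and its $\Lambda(0)$ tends to $0$ as $k\to\infty$.
\end{proof}

\begin{proposition}[Rotating runs]\label{prop:runs}
Let $k\geq3$, let $g$ be a counterfunction and let $(\omega_n)$ be a pace for $k$ and $g$ with tail $\Lambda$. Let $1\geq W_1\geq\dots\geq W_r>0$, let $0=s_1<s_2<\dots<s_{r+1}$ be integers with $s_{j+1}\geq2s_j$, and let $(\varepsilon_n)$ be a nonnegative sequence tending to $0$. Assume that
\begin{gather}
W_1^2\geq16\Lambda(0),\qquad W_j^2\geq2^{j+3}\left(\Lambda(s_j)+\frac4{s_j}\right)\quad(2\leq j\leq r),\label{eq:H1}\\
\varepsilon_n\geq W_j\quad\text{for }2s_j\leq n<2s_{j+1}\qquad(1\leq j\leq r).\label{eq:H2}
\end{gather}
Then there is a normalized bilinear run in $\RR^N$ with errors $(\varepsilon_n)$ and with $\norm{\xi_n}\leq W_1$ for all $n$, in which no index $n$ with $n+g(n)\leq s_{r+1}$ is stable.
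\end{proposition}

\begin{proof}
Identify $\RR^N$ with $\mathbb C^r$ or, for odd $N$, with $\mathbb C^r\times\RR$, keeping the real inner product. Let $A$ multiply the $j$-th complex coordinate by $\mathrm iW_j/2$ and annihilate the additional real coordinate. Then $A$ is skew-symmetric with norm $W_1/2$. Put $f(x,y):=\langle Ax,y\rangle$, $T:=\mathrm{Id}$ and $\lambda_n:=1$.

\smallskip
\emph{The iterates.} Let $\mathbf b_1,\dots,\mathbf b_r$ be the standard basis of $\mathbb C^r$. For $n\leq s_{r+1}$, define unit vectors with nonnegative real coordinates by
\[
c_n:=\begin{cases}
\mathbf b_j&\text{if }2s_j\leq n\leq s_{j+1},\ 1\leq j\leq r,\\[2pt]
\cos\frac{\pi(n-s_j)}{2s_j}\,\mathbf b_{j-1}+\sin\frac{\pi(n-s_j)}{2s_j}\,\mathbf b_j&\text{if }s_j\leq n\leq2s_j,\ 2\leq j\leq r.
\end{cases}
\]
The cases agree where they overlap. Put $\varphi_n:=\sum_{l<n}\omega_l$ and $z_n:=\exp(\mathrm i\varphi_n)c_n$.

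Say that $n$ belongs to \emph{stage $j$} if $s_j\leq n<s_{j+1}$. For such $n$, let
\[
\sigma_n:=\begin{cases}\omega_n+2/s_j&\text{if }n<2s_j,\\ \omega_n&\text{otherwise,}\end{cases}\qquad\qquad\beta_n:=\frac{2\sigma_n^2}{W_j^2}.
\]
The first case does not occur in stage $1$. We have $\norm{z_{n+1}-z_n}\leq\omega_n+\norm{c_{n+1}-c_n}\leq\sigma_n$. By \eqref{eq:H1}, $\sigma_n\leq W_j^2/16$, and hence $0<\beta_n\leq W_j^2/2$. Again by \eqref{eq:H1}, the sum of the $\beta_n$ over stage $1$ is at most $2\Lambda(0)/W_1^2\leq1/8$, and their sum over stage $j\geq2$ is at most
\[
\frac4{W_j^2}\Bigl(\sum_{n\geq s_j}\omega_n^2+\frac4{s_j}\Bigr)\leq2^{-j-1}.
\]
The total is at most $1/2$, so $h_n:=\prod_{l<n}(1-\beta_l)$ lies in $[1/2,1]$. We put
\[
x_n:=h_nz_n\qquad(n\leq s_{r+1}).
\]

\smallskip
\emph{These points are produced by the algorithm.} Since $\norm{x_n}\leq\norm{x_0}=1$, we have $K_n=\overline{B_2(0)}$. Let $n$ belong to stage $j$, and let $d_n:=x_n-x_{n+1}=h_n(z_n-(1-\beta_n)z_{n+1})$. As $z_n$ and $z_{n+1}$ are unit vectors,
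\[
\langle d_n,x_n\rangle\geq h_n^2\beta_n>0\quad\text{and}\quad\norm{d_n}^2=h_n^2\left(\beta_n^2+(1-\beta_n)\norm{z_n-z_{n+1}}^2\right)\leq h_n^2(\beta_n^2+\sigma_n^2).
\]
Thus $\xi_n:=d_n/\sqrt{\langle d_n,x_n\rangle}$ satisfies
\[
\norm{\xi_n}^2\leq\beta_n+\frac{\sigma_n^2}{\beta_n}\leq W_j^2.
\]
The vector $\xi_n$ is supported in the first $j$ complex coordinates. On these coordinates $A$ is invertible, with an inverse of norm $2/W_j$. So $\xi_n=Ay_n$ for some $y_n\in K_n$. The gradient of $f(y_n,\cdot)$ is $\xi_n$, and
\[
f(y_n,x_n)=\sqrt{\langle d_n,x_n\rangle}>0,\qquad x_n-f(y_n,x_n)\xi_n=x_{n+1}.
\]
To check the error, let $l$ be such that $2s_l\leq n<2s_{l+1}$. Then the first $l-1$ complex coordinates of $x_n$ vanish, and \eqref{eq:H2} gives
\[
\max_{y\in K_n}f(y,x_n)=2\norm{Ax_n}\leq W_l\leq\varepsilon_n\leq f(y_n,x_n)+\varepsilon_n.
\]

From time $s_{r+1}$ on, continue with exact maximizers $y_n$. Inductively, $K_n=\overline{B_2(0)}$, $\norm{\xi_n}=\norm{Ay_n}\leq W_1\leq1$, and
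\[
\norm{x_{n+1}}^2=\norm{x_n}^2-(2-\norm{\xi_n}^2)f(y_n,x_n)^2\leq1.
\]
Since $0\in\Omega$ and $\norm{x_0}=1$, we have obtained a normalized bilinear run.

\smallskip
\emph{Instability.} Let $n+g(n)\leq s_{r+1}$ and $\Theta:=4/(k+1)\leq1$. Let $m>n$ be least with $\varphi_m-\varphi_n\geq\Theta$. Then $m\leq n+g(n)$ by the definition of a pace. All $\omega_l$ are at most $\Lambda(0)\leq1/16$, so $\varphi_m-\varphi_n<\pi/2$. Consequently
\[
\langle z_n,z_m\rangle=\cos(\varphi_m-\varphi_n)\langle c_n,c_m\rangle\in[0,\cos\Theta].
\]
The distance from $x_n$ to the line $\RR z_m$, which contains $x_m$, is therefore at least
\[
h_n\sin\Theta\geq\frac\Theta\pi>\frac1{k+1}.\qedhere
\]
\end{proof}

\subsection{The least depth of a rate}
We can now answer Problem \ref{prob}.

\begin{theorem}[Optimality of the depth]\label{thm:depth}
Fix $a,b,M,R$ and a counterfunction $g$ with $\sum_ng(n)^{-2}<\infty$. There is a $k_0$, depending only on $g$, $a$ and $M$, such that for all $k\geq k_0$ and all $N\geq1$ the least depth of a rate is exactly $\lfloor N/2\rfloor$. This remains true if rates are only required to be valid for bilinear runs.
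\end{theorem}

\begin{proof}
Theorem \ref{thm:upper} gives a rate of depth at most $r$. For the lower bound we may assume $r\geq1$. Put $W_1:=\min\{1,\sqrt a,M\sqrt a\}$. By Lemma \ref{lem:pace}, there is a $k_0\geq3$ such that each $k\geq k_0$ admits a pace with $16\Lambda(0)\leq W_1^2$. Fix such a $k$ and such a pace.

Suppose that $q_1,H_1,\dots,H_{r-1}$ define, as in Definition \ref{def:depth}, a map $\Sigma$ which is a rate for bilinear runs. We construct $\tau$ one round at a time. Put $s_1:=0$ and $Q_0:=-1$. For $j=1,\dots,r-1$, with $q_j$ already determined, put
\[
Q_j:=\max\{q_j,Q_{j-1}+1\},\qquad W_{j+1}:=\frac{W_1}{Q_j+1}.
\]
Choose $s_{j+1}>2s_j$ so large that \eqref{eq:H1} holds for the index $j+1$, and define $\tau(i):=2s_{j+1}$ for $Q_{j-1}<i\leq Q_j$. Now $\tau$ is defined on $[0;Q_j]$, and this determines $q_{j+1}$.

After these rounds, $\Sigma(\tau)=q_r$ is determined, however $\tau$ is continued. Choose $s_{r+1}>\max\{2s_r,q_r+g(q_r)\}$ and put $\tau(i):=2s_{r+1}$ for $i>Q_{r-1}$. Then $\tau$ is nondecreasing.

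Apply Proposition \ref{prop:runs} with $\varepsilon_n:=W_j$ for $2s_j\leq n<2s_{j+1}$ and $\varepsilon_n:=0$ for $n\geq2s_{r+1}$. We obtain a normalized bilinear run with no stable index $n\leq q_r$. Divide $f$, all $\xi_n$ and all $\varepsilon_n$ by $\sqrt a$, and use the step size $a$. This leaves the $x_n$ and $y_n$ unchanged. It gives a bilinear run for the parameters $a,b,M,R$, since $W_1/\sqrt a\leq M$ and $R\geq1$.

The new run is a $\tau$-run. Indeed, let $n\geq\tau(i)$. If $Q_{j-1}<i\leq Q_j$ with $1\leq j\leq r-1$, its $n$-th error is at most
\[
\frac{W_{j+1}}{\sqrt a}\leq\frac1{Q_j+1}\leq\frac1{i+1}.
\]
If $i>Q_{r-1}$, this error is $0$. So we have a bilinear $\tau$-run without a stable index $n\leq\Sigma(\tau)$, which is a contradiction.
\end{proof}

\begin{remark}
The lower bound applies a fortiori to the strengthened metastability statement in \cite[Section 3.1]{PK}, where the iterates in the stable interval must also be approximate points of $\Omega$. The moduli of continuity assumed there do not help, since every $f(y_n,\cdot)$ in our examples is $M$-Lipschitz.
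\end{remark}

\begin{remark}
The behavior of these examples is caused by the errors alone. If the instance from Proposition \ref{prop:runs} is run with exact maximization from the start, then $x_{n+1}=(\mathrm{Id}-4AA^{\top})x_n$. This matrix is symmetric with spectrum in $[0,1]$, so $\norm{x_i-x_j}^2\leq\norm{x_i}^2-\norm{x_j}^2$ for $i\leq j$. Hence some $n\leq\tilde g^{((k+1)^2)}(0)$ is stable, in every dimension.
\end{remark}

\section{Prescribing the errors}\label{sec:errors}

We finally compare the sizes of the upper and lower bounds for two kinds of errors. In this section all runs are normalized and
\[
g(n):=n+1.
\]

For the upper bounds, we then have $\alpha=1$, $B=3$ and $C=20$. Thus $J=90\cdot2^{20}N^2(k+1)^4$, $E\leq4J$ and $\Sigma_0=2^J-1$. Since $G_q(t)+1+q=2(t+1+q)$ and $1\leq\Sigma_l\leq q(\Sigma_l)$, the recursion in Theorem \ref{thm:upper} satisfies
\begin{equation}\label{eq:rec}
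\Sigma_{l+1}\leq2^{2J+1}\bigl(3q+\tau(\lceil\sqrt q\,\rceil)\bigr),\qquad q=q(\Sigma_l).
\end{equation}

For the lower bounds, we use $\omega_n:=8/((k+1)(n+1))$. This is a pace because $\sum_{i=n}^{2n}1/(i+1)\geq1/2$. For $k\geq15$ its tail satisfies $\Lambda(0)\leq16/(k+1)$ and $\Lambda(s)\leq1/s$ for $s\geq1$. So for such $k$, condition \eqref{eq:H1} follows from
\begin{equation}\label{eq:H1'}
(k+1)W_1^2\geq2^8\quad\text{and}\quad W_{j+1}^2s_{j+1}\geq2^{j+7}\quad(1\leq j<r).
\end{equation}

\subsection{Polynomial errors}
For $p>0$, let $\tau_p(i):=\lceil(i+1)^p\rceil$. This is a rate of convergence for $\varepsilon_n=(n+1)^{-1/p}$.

\begin{theorem}[The threshold $n^{-1/2}$]\label{thm:poly}
Let $g(n)=n+1$ and $p>0$.
\begin{enumerate}[(a)]
\item There is a constant $C_p$ such that, for all $N$ and $k$, every normalized $\tau_p$-run in which $T$ is a metric projection has a stable index
\[
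n\leq2^{\,C_pN^3(k+1)^4\max\{1,\,p/2\}^{\lfloor N/2\rfloor}}.
\]
\item If $p>2$, there is a $k_p$ such that, for all $k\geq k_p$ and $N\geq2$, some normalized bilinear run with $\varepsilon_n=(n+1)^{-1/p}$ has no stable index
\[
n\leq2^{(p/2)^{\lfloor N/2\rfloor}}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\bar p:=\max\{1,p/2\}$ and use Theorem \ref{thm:upper} with $\theta=1$. We have $\tau_p(\lceil\sqrt q\,\rceil)\leq(3\sqrt q)^p+1$, so \eqref{eq:rec} gives
\[
\Sigma_{l+1}\leq2^{2J+1}(3^p+4)(E^2\Sigma_l)^{\bar p}.
\]
As $E\leq4J$, there is a $c\geq1$, depending only on $p$, with $\log_2\Sigma_{l+1}\leq\bar p\log_2\Sigma_l+cJ$. Together with $\log_2\Sigma_0\leq J$, this yields $\log_2\Sigma_r\leq cJ(r+1)\bar p^{\,r}$. The claim follows since $r+1\leq N$.

(b) Let $c:=\max\{3,5/(p-2)\}$ and, for $1\leq j\leq r$,
\[
L_j:=(p/2)^{j-1}+c(j+c),\qquad W_j:=2^{-L_j},\qquad s_{j+1}:=\lfloor2^{pL_j-1}\rfloor\geq2^{pL_j-2}.
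\]
Since $L_{j+1}\geq L_j+1$ and $p>2$, the $W_j$ decrease and $s_{j+2}\geq2^{pL_j}\geq2s_{j+1}$. If $n<2s_{j+1}$, then $n+1\leq2^{pL_j}$, which gives \eqref{eq:H2}. Further,
\[
pL_j-2L_{j+1}=c\bigl((p-2)(j+c)-2\bigr)\geq5j+3c\geq j+9,
\]
so the second condition in \eqref{eq:H1'} holds. The first holds for $k\geq k_p:=\lceil2^{8+2L_1}\rceil$.

Finally, $pL_r\geq(p/2)^r+4$ implies $s_{r+1}\geq4\cdot2^{(p/2)^r}$. Thus every $n\leq2^{(p/2)^r}$ satisfies $n+g(n)\leq s_{r+1}$, and Proposition \ref{prop:runs} gives the result.
\end{proof}

\begin{remark}
Fix $p>2$ and $k\geq k_p$, and let $\Sigma^*_N$ be the least bound which is valid for all runs in part (a) in dimension $N$. Then the two parts determine the leading term:
\[
\log\log\Sigma^*_N=\frac N2\log\frac p2+O(\log N)\qquad(N\to\infty).
\]
For $p\leq2$, in contrast, $\Sigma^*_N\leq2^{O(N^3)}$ for each fixed $k$.
\end{remark}

\subsection{Logarithmic errors}
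Let $\exp_2(x):=2^x$ and $\tau_{\log}(i):=2^{i+1}$. This is a rate of convergence for $\varepsilon_n=1/\log_2\max\{n,2\}$. Here the upper bound needs no restriction on the firmly nonexpansive mapping $T$.

\begin{theorem}[Towers of exponentials]\label{thm:log}
Let $g(n)=n+1$.
\begin{enumerate}[(a)]
\item For all $N$ and $k$, every normalized $\tau_{\log}$-run has a stable index
\[
n\leq\exp_2^{(\lfloor N/2\rfloor+1)}\bigl(2^{30}N^2(k+1)^4\bigr).
\]
\item For all $k\geq2^{18}$ and $N\geq2$, some normalized bilinear run with $\varepsilon_n=1/\log_2\max\{n,2\}$ has no stable index
\[
n\leq\exp_2^{(\lfloor N/2\rfloor)}(1).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Use Theorem \ref{thm:upper} with $\theta=2$. We have $\Sigma_l\geq2^J-1\geq4J\geq E$, so the integer $\sqrt{q(\Sigma_l)}=E^3\Sigma_l^2$ is at most $\Sigma_l^5$. By \eqref{eq:rec},
\[
\Sigma_{l+1}\leq2^{\Sigma_l}\left(3\Sigma_l^{10}+2^{\Sigma_l^5+1}\right)\leq2^{\Sigma_l^6}.
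\]
Hence $\Sigma_{l+1}^7\leq\exp_2(\Sigma_l^7)$. Since $\Sigma_0^7\leq\exp_2(7J)$, we obtain $\Sigma_r\leq\exp_2^{(r+1)}(7J)$, and $7J\leq2^{30}N^2(k+1)^4$.

(b) Let $m_j:=\exp_2^{(j-1)}(1)$, so that $m_{j+1}=2^{m_j}>m_j\geq j$. For $1\leq j\leq r$, put
\[
W_j:=\frac1{32m_j},\qquad s_{j+1}:=2^{32m_j-1}.
\]
The $W_j$ decrease, $s_{j+1}\geq2s_j$, and \eqref{eq:H2} holds by the choice of $\varepsilon_n$. Condition \eqref{eq:H1'} holds because $W_1^2=2^{-10}$ and
\[
W_{j+1}^2s_{j+1}=2^{30m_j-11}\geq2^{j+7}.
\]
Every $n\leq\exp_2^{(r)}(1)=2^{m_r}$ satisfies $n+g(n)\leq2^{m_r+2}\leq s_{r+1}$. The result follows from Proposition \ref{prop:runs}.
\end{proof}

\begin{remark}
For fixed $k\geq2^{18}$, the optimal bound for normalized $\tau_{\log}$-runs is therefore a tower of twos of height $N/2+O(\log^*N)$, where $\log^*$ is the iterated logarithm. This replaces the height of at least $P(k)$ given by \cite{PK}. It also shows that no further improvement can make the bound an elementary function of the dimension.
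\end{remark}

\end{document}
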